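# Joint Convexity Decides Whether More Communication Reduces the Generalization Error in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ clients run one pass of stochastic gradient descent (SGD) on a Bregman loss and average their models $R$ times. Several upper bounds on the generalization error grow with $R$, which has suggested that communication harms generalization. We ask for which losses the generalization error itself always moves in one direction, and we answer for large samples and small step sizes. Communication is never harmful if and only if the loss is jointly convex in the label and the prediction, as the logistic and cross-entropy losses are. It is never helpful if and only if the loss is quadratic, in which case it has no effect. We prove this for noisy SGD with many clients, and for plain SGD with symmetric labels and a fixed number of local steps, over all linear parametrizations. For plain SGD we also compute the dependence on $R$ from $R=1$ to one round per step. For cross-entropy with $q$ equally likely classes, this curve is monotone if $q\le4$ and has an interior minimum if $q\ge5$.

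## I. Introduction and Problem Setup

Each of $K\ge2$ clients holds $n$ samples $Z_{k,1},\dots,Z_{k,n}$, all drawn independently from one distribution $\mu$. The loss of a model $w\in\mathbb R^d$ is the Bregman divergence of a convex generator $F$,
$$\ell(z,w)=D_F(w,z)=F(w)-F(z)-\langle\nabla F(z),w-z\rangle .$$
We call $x=\nabla F(z)$ the *label* and $p=\nabla F(w)$ the *prediction*. With $F^*$ the convex conjugate,
$$\ell(z,w)=F(w)-\langle x,w\rangle+F^*(x)=D_{F^*}(x,p).\tag{1}$$

All clients start from a fixed $w_0$. At step $i=1,\dots,n$, client $k$ uses its label $X_{k,i}$ to perform
$$W_k\leftarrow W_k-\eta\big(\nabla F(W_k)-X_{k,i}\big)+\zeta_{k,i}.\tag{2}$$
After every $\tau=n/R$ steps, where $R$ divides $n$, a server replaces the $K$ models by their mean. The last mean is the output $\overline W$.

This is the algorithm FL-SGD of Chor, Sefidgaran and Zaidi [1]. We call it *plain* when $\zeta_{k,i}=0$. We call it *noisy* when the $\zeta_{k,i}$ are i.i.d. and independent of the data, a variant also proposed in [1]. The expected generalization error is
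$$g_R=\mathbb E\Big[\mathcal L(\overline W)-\frac1{nK}\sum_{k,i}\ell(Z_{k,i},\overline W)\Big],\qquad \mathcal L(w)=\mathbb E_{Z\sim\mu}\,\ell(Z,w).$$

The bound of [1] can grow with $R$, and its authors take this as evidence that communication does not reduce $g_R$. An upper bound cannot establish such a comparison. This leaves the following question.

*For which Bregman losses does more communication always move $g_R$ in the same direction, and which direction is it?*

### A. Main Contributions

Theorem 1 answers the question in both directions. Communication never increases the generalization error exactly when (1) is jointly convex in $(x,p)$. The direction suggested by [1] is valid throughout only for quadratic $F$.

The effect can be large. For noisy FL-SGD with the cross-entropy loss, taking $\tau$ local steps can multiply the generalization error by at least a constant times $\sqrt\tau$.

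For plain FL-SGD we obtain an explicit curve describing $g_R$ over all $R$, with an error term small enough to compare neighboring values of $R$. It reveals two thresholds: five classes for cross-entropy, and dimension three for isotropic labels.

All results are asymptotic in $n$ at fixed $d$. They concern the generalization error, and we make no claim about which $R$ minimizes the population risk.

### B. Related Works

Barnes, Dytso and Poor [2] bound the generalization error of one-round averaging under Bregman losses. Multi-round bounds that grow with $R$ appear in [1], [3], [4], and stability bounds for local SGD appear in [5]. None of these determines the sign of $g_R-g_{R'}$. Gu et al. [6] study a different effect of local steps, namely drift along a manifold of minimizers. It is known that the schedule is irrelevant for quadratic objectives [7].

The closest technical results expand the *mean* of the iterates [8]–[11]. For a fixed number of local steps, Tang and Peng [11] find the term of the stationary bias that corresponds to the slope at zero of $b_s$ in (6). Our question requires the derivative of the mean with respect to the data distribution, at finite $n$ and for every $R$.

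We use several classical ideas. Formula (3) is a covariance penalty [12], and the leading term of (8) is Takeuchi's trace [13]. The telescoping argument of Appendix C follows Talay and Tubaro [14]. For $d=1$, the comparison in Section IV-A is a form of the Lewis–Thompson theorem on log-concavity and the dispersive order [15]. Proposition 3(ii) uses superharmonic functions as in Stein's work on shrinkage [16]. To our knowledge, joint convexity has not previously been linked to the effect of communication.

### C. Notations and Organization of the Paper

Section II states the results, Section III treats cross-entropy, and Section IV proves Theorem 1. The remaining proofs are in the Appendix.

For matrices, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, and $\nabla^3F[M]$ is the vector with entries $\sum_{j,l}F_{ijl}M_{jl}$. Directional derivatives are written $DV[u]$ and $D^2V[u,u]$. Constants may depend on everything that is held fixed as $n\to\infty$. An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$.

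## II. Main Results

### A. Assumptions and Some Preliminaries

The following assumptions hold throughout.

**Assumption 1.** $F\in C^\infty(\mathbb R^d)$ and $0\prec\nabla^2F\preceq LI$ everywhere.

Then $\Omega=\nabla F(\mathbb R^d)$ is open and convex, and $\nabla F:\mathbb R^d\to\Omega$ is a bijection with inverse $\nabla F^*$ [17, Thm. 26.5].

**Assumption 2.** The label $X$ is bounded, $F^*(X)$ is integrable, and $m=\mathbb EX\in\Omega$. The noise $\zeta$ is bounded and centered. Neither law depends on $n$.

Through (1), we allow labels on the boundary of $\Omega$, such as hard class labels. Our converse statements use only labels in $\Omega$.

**Assumption 3.** $n\to\infty$ and $n^{\delta-1}\le\eta\le n^{-\delta}$ for a fixed $\delta>0$.

Put $\xi=X-m$ and $\Sigma=\mathbb E\,\xi\xi^\top$. The labels are *symmetric* if $\xi$ and $-\xi$ have the same law. By (1),
$$nK\,g_R=\sum_{k,i}\mathbb E\langle\xi_{k,i},\overline W\rangle.\tag{3}$$

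The central object is the Hessian as a function of the prediction,
$$V(p)=\nabla^2F(\nabla F^*(p)),\qquad H=V(m).$$
Derivatives of $V$ are taken at $m$ unless another point is shown. Concavity and convexity of $V$ refer to the order $\preceq$. We call the loss *jointly convex* if $D_{F^*}$ is convex on $\Omega\times\Omega$.

**Lemma 1** (Bauschke and Borwein [18]). *The loss is jointly convex if and only if $V$ is concave.*

Indeed, the Hessian of $D_{F^*}$ at $(x,p)$ in the direction $(a,V(p)v)$, minimized over $a$, equals $v^\top\big(V(p)+DV(p)[x-p]-V(x)\big)v$.

Examples are the logistic loss, with $V(p)=p(1-p)$, and cross-entropy, with $V(p)=\operatorname{diag}(p)-pp^\top$. The condition also has a geometric meaning: $-v^\top D^2V[u,u]\,v$ is the Ma–Trudinger–Wang tensor of the transport cost $F(w-w')$, as written in [19, eq. (6)].

A *linear parametrization* replaces $F$ by $F(A\,\cdot)$ and $X$ by $A^\top X$, with $A$ invertible. It expresses the same learning problem in other coordinates.

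### B. Characterization of the Losses

**Theorem 1.** *The following are equivalent.*

*(a) The loss is jointly convex.*

*(b) For noisy FL-SGD with $K\ge n^2$, every label law, every noise law and every fixed $\tau$,*
$$\lim_{n\to\infty} nK\,(g_{n/\tau}-g_n)\ge0 .$$

*(c) For plain FL-SGD with fixed $K$, every symmetric label law, every linear parametrization and all fixed $\tau<\tau'$,*
$$\lim_{n\to\infty} n\eta^{-2}\,(g_{n/\tau'}-g_{n/\tau})\ge0 .$$

*With "$\le$" in place of "$\ge$", each of (b) and (c) holds if and only if $F$ is quadratic.*

The limits exist by Propositions 1 and 2. The first of these also explains the theorem. Let $J_\tau$ be a sum of $T$ independent copies of $\zeta$, where $T$ is independent of them and uniform on $\{0,\dots,\tau-1\}$. Put $F_\tau(w)=\mathbb EF(w+J_\tau)$. Since $F_\tau\ge F$, the function $F_\tau-\langle m,\cdot\rangle$ is coercive, and it has a unique minimizer $w_\tau$.

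**Proposition 1.** *For noisy FL-SGD with fixed $\tau$ and $K\ge n^2$,*
$$nK\,g_{n/\tau}\to\gamma_\tau:=\operatorname{tr}(H_\tau^{-1}\Sigma),\qquad H_\tau=\nabla^2F_\tau(w_\tau).\tag{4}$$

Between two rounds, the predictions of the clients spread out, while training keeps their mean at $m$. If $V$ is concave, this spread lowers the average Hessian. The algorithm then forgets each sample more slowly, and (3) grows.

**Corollary 1.** *If $\Omega$ is bounded and $\zeta$ has a $C^1$ density with finite Fisher information, then $\gamma_\tau\ge c\sqrt\tau\,\gamma_1$ for some $c>0$ and all $\tau$.*

### C. Effect of Communication Rounds $R$

We now describe plain FL-SGD for all $R$. The natural variable is $s=\eta\tau=\eta n/R$. For a symmetric matrix $M$, define
$$\Gamma(M)=H^{-1}\nabla^3F(\nabla F^*(m))[M],\quad\text{so that}\quad\langle u,\Gamma(M)\rangle=\langle DV[u],M\rangle.\tag{5}$$
Put $C_t=\int_0^te^{-rH}\Sigma e^{-rH}dr$ and $\omega_t=He^{-(s-t)H}(I-e^{-sH})^{-1}$. Let
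$$b_s(m,\Sigma)=-\frac12\int_0^s\omega_t\,\Gamma(C_t)\,dt,\tag{6}$$
with limits $b_0=0$ and $b_\infty=-\frac12\Gamma(C_\infty)$. Finally, let
$$\Psi(s)=\mathbb E\big\langle\xi,\;D_mb_s(m,\Sigma)[\xi]+b_s(m,\xi\xi^\top)\big\rangle.\tag{7}$$
The second term contributes zero for symmetric labels.

**Proposition 2.** *For plain FL-SGD with fixed $K$, uniformly over divisors $R,R'$ of $n$, with $s=\eta n/R$ and $s'=\eta n/R'$,*
$$nKg_R=\operatorname{tr}(H^{-1}\Sigma)+\frac\eta K\Psi(\infty)+\frac{\eta(K-1)}K\Psi(s)+O(\eta^2),\tag{8}$$
$$nK(g_R-g_{R'})=\frac{\eta(K-1)}K\big(\Psi(s)-\Psi(s')\big)+O(\eta^2|s-s'|).\tag{9}$$

Thus the relative effect of $R$ is $O(\eta)$ here. If $\Psi'>0$ on a compact interval, (9) shows that for large $n$, $g_R$ strictly decreases in $R$ while $\eta n/R$ stays in that interval. If $\Psi'<0$ there, it strictly increases.

Since $\partial_sb_s=-\frac14\Gamma(\Sigma)$ at $s=0$,
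$$\Psi'(0)=-\tfrac14\,\mathbb E\big[\langle D^2V[\xi,\xi],\Sigma\rangle+\langle DV[\xi],\xi\xi^\top\rangle\big].\tag{10}$$

Joint convexity also has consequences for long rounds.

**Theorem 2.** *Suppose that the loss is jointly convex, the labels are symmetric, $\Sigma\succ0$ and $DV(m)\ne0$.*

*(i) We have $\Psi(\infty)>0$. Hence $g_1>g_n$ for large $n$.*

*(ii) If $F(w)=\sum_jf_j(w_j)$, then $\Psi$ is strictly increasing on $[0,\infty]$.*

*(iii) Without separability, the conclusion of (ii) can fail.*

The next result shows what changes when the class of labels in Theorem 1(c) is enlarged or reduced. The parametrization is now fixed.

**Proposition 3.** *(i) If $F$ is not quadratic, then $\Psi'(0)$ takes both signs on two-point label laws. So symmetry cannot be dropped from (c).*

*(ii) Consider only symmetric labels with $\Sigma$ a positive multiple of $I$, and strongly convex $F$. If $d\le2$ and $\Psi'(0)\le0$ for all such labels, then $F$ is quadratic. If $d\ge3$, there is an $F$ with $\Psi'(0)<0$ for all such labels.*

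## III. A Worked Example: Cross-Entropy

Let $F(w)=\log\sum_{j=1}^qe^{w_j}$ on the hyperplane $\mathbf 1^\perp\subset\mathbb R^q$. Let $X=e_j-\mathbf 1/q$ with probability $p_j>0$. Then (1) is the cross-entropy loss with hard labels. These labels are in general not symmetric.

**Corollary 2.** *For plain FL-SGD with fixed $K$ and every $p$,*
$$g_1-g_n=\frac{\eta(K-1)}{2nK^2}\big(1-\|p\|^2+o(1)\big).$$
*If $p$ is uniform, put $x=s/q$ and $\varphi(x)=1-x/(e^x-1)$. Then*
$$\Psi(s)=\frac{q-1}{2q}\Big(1-e^{-x}-(q-2)\,e^{-x}\varphi(x)\Big).$$
*This function is strictly increasing if $q\le4$. If $q\ge5$, it decreases to a unique minimum at some $x=x_q>0$ and then increases.*

So one-shot averaging is worse than averaging at every step by a multiple of the Gini impurity. With five or more balanced classes, both are beaten at the interior point $R=\eta n/(qx_q)$. For example, $x_{10}\approx0.61$.

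*Proof.* Formula (7) is the divergence of $b_s$ under the tilting of the label law defined in Appendix C. A tilted law of hard labels is again such a law, so its covariance is $V$ evaluated at its mean. We may therefore substitute $\Sigma=V(m)$, and hence $C_t=\frac12(I-e^{-2tV(m)})$, before differentiating in $m$.

Here $m=p-\mathbf 1/q$ and $\Gamma(I)=\nabla\operatorname{tr}V=-2m$. Thus $b_\infty=m/2$ and $\Psi(\infty)=\frac12\mathbb E\|\xi\|^2=\frac12(1-\|p\|^2)$. The first claim follows from (8).

For uniform $p$ we have $H=I/q$ and $\Gamma(C_t)=0$, so the derivative of $\omega_t$ does not contribute. Moreover,
$$D^2V[\xi,\xi]=-2\xi\xi^\top,\qquad\|DV[\xi]\|_{\rm F}^2=(1-\tfrac2q)\|\xi\|^2,\qquad DC_t[\xi]=te^{-2t/q}DV[\xi].$$
Substituting $t=qy$ gives
$$\Psi(s)=\frac{q-1}{2q}\int_0^x\frac{e^y}{e^x-1}\big(1-e^{-2y}-(q-2)ye^{-2y}\big)\,dy,$$
which is the stated formula. Its derivative has the sign of $1+(q-2)(\varphi-\varphi')$. Since $\varphi$ is strictly increasing and concave, $\varphi-\varphi'$ increases strictly from $-\frac12$ to $1$. The sign therefore changes, exactly once, if and only if $q>4$. ∎

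## IV. Proof of Theorem 1

We show that each of (b) and (c) is equivalent to concavity of $V$. The same arguments show that each reversed statement is equivalent to convexity of $V$. Lemma 1 and Lemma 2 below then complete the proof.

### A. Noisy FL-SGD

The random prediction $P=\nabla F(w_\tau+J_\tau)$ satisfies
$$\mathbb EP=m,\qquad H_\tau=\mathbb EV(P).$$
If $V$ is concave, Jensen's inequality gives $H_\tau\preceq H=H_1$. Then (b) follows from (4).

Conversely, assume (b) and fix $m\in\Omega$. The matrix $H_2$ depends on the labels only through $m$. Using the labels $m\pm u$ for all small $u$ gives $H_2^{-1}\succeq H^{-1}$, that is, $H_2\preceq H$.

Now take $\zeta=\pm\varepsilon v$ with equal probabilities. Since $\|\nabla F(w_2)-m\|\le L\varepsilon\|v\|$, we have $w_2\to\nabla F^*(m)$ as $\varepsilon\to0$. Hence $P-m=HJ_2+o(\varepsilon)$, and Taylor's formula with $\mathbb EP=m$ gives
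$$H_2=H+\tfrac{\varepsilon^2}4D^2V[Hv,Hv]+o(\varepsilon^2).$$
So $D^2V[Hv,Hv]\preceq0$ for all $v$ and $m$, and $V$ is concave.

### B. Plain FL-SGD

By (9), the limit in (c) equals $(K-1)K^{-2}(\tau'-\tau)\Psi'(0)$. In the parametrization $A$, the function $V$ becomes $V_A(A^\top p)=A^\top V(p)A$. For symmetric labels, (10) then reads
$$\Psi'(0)=-\tfrac14\,\mathbb E\big\langle D^2V[\xi,\xi],\,AA^\top\Sigma AA^\top\big\rangle .$$
This is nonnegative if $V$ is concave.

Conversely, assume (c) and take $\xi=\pm u$ with $u\ne0$ small. We get $v^\top D^2V[u,u]v\le0$ for $v=AA^\top u$. Every $v$ with $\langle v,u\rangle>0$ has this form. By evenness and continuity, the inequality holds for all $v$.

### C. The Reverse Direction

**Lemma 2.** *$V$ is convex if and only if $F$ is quadratic.*

*Proof.* If $F$ is quadratic, $V$ is constant. Suppose that $V$ is convex. A bounded convex function on $\mathbb R^d$ is constant, so it suffices to show that $\Omega=\mathbb R^d$.

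Otherwise there are a unit vector $a$ and a number $b$ such that $\psi=b-\langle a,\nabla F\rangle\ge0$ on $\mathbb R^d$. Fix $m\in\Omega$, and let $G$ be a standard Gaussian vector. For $r>0$, let $v_r$ minimize the coercive function $\mathbb EF(\cdot+rG)-\langle m,\cdot\rangle$. Then $\mathbb E\nabla F(v_r+rG)=m$.

Put $Y_r=\psi(v_r+rG)/r\ge0$. Jensen's inequality and Gaussian integration by parts give
$$a^\top V(m)a\le\mathbb E\,a^\top\nabla^2F(v_r+rG)\,a=-\mathbb E[\langle a,G\rangle Y_r].$$
As $r\to\infty$, $\mathbb EY_r=(b-\langle a,m\rangle)/r\to0$. Also, $Y_r$ is an $L$-Lipschitz function of $G$, so $\|Y_r\|_2$ stays bounded. By Hölder's inequality, the right side is at most
$$\|\langle a,G\rangle\|_4\,\|Y_r\|_1^{1/2}\,\|Y_r\|_2^{1/2}\longrightarrow0 .$$
This contradicts $V(m)\succ0$. ∎

## Appendix: Deferred Proofs

### A. A Localization Lemma

Suppose that $f$ satisfies Assumption 1 and $\nabla f(v)=m$. Then $\langle\nabla f(v+y)-m,y\rangle\ge c\min(\|y\|^2,1)$, by positivity of the Hessian on the unit ball around $v$ and monotonicity along rays. For $0<h\le1/L$, co-coercivity therefore gives
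$$\|y-h(\nabla f(v+y)-m)\|^2\le\|y\|^2-ch\min(\|y\|^2,1).\tag{11}$$

Put $\rho=n^{-\delta/3}$, so that $1/(\eta\rho)=o(n)$.

**Lemma 3.** *Let $u_t\ge0$, with $u_0$ fixed. Suppose that $u_{t+1}\le u_t-c\eta\min(u_t,1)+\epsilon_t$ whenever $u_t\le u_0+1$. Suppose also that every sum of $j$ consecutive $\epsilon_t$ is at most $\frac c2\eta\rho j+\rho$. Then, for large $n$, $u_t\le u_0+1$ for all $t$, and $u_t\le4\rho$ after $o(n)$ steps.*

*Proof.* A step starting at or below $\rho$ ends at or below $3\rho$. If $\rho<u_t\le u_0+1$ for $a\le t<b$, then $u_b\le u_a+\rho-\frac c2\eta\rho(b-a)$. By induction, $u_t\le\max(u_0,3\rho)+\rho$ for all $t$. The sequence reaches $[0,\rho]$ within $O(1/(\eta\rho))$ steps, and it never exceeds $4\rho$ afterwards. ∎

### B. Proofs of Proposition 1 and Corollary 1

Let $v_r$ be the server model after round $r$, and put $u_r=\|v_r-w_\tau\|^2$. If $u_r\le u_0+1$, the model of client $k$ after $t$ further local steps is $v_r+J_{k,t}+O(\eta)$. Here $J_{k,t}$ is the sum of its $t$ noise vectors.

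Apply Hoeffding's inequality, conditionally on the past, to the client averages of the labels, of $J_{k,\tau}$, of $\nabla F(v_r+J_{k,t})$ and of $\nabla^2F(v_r+J_{k,t})$. With overwhelming probability, in all such rounds they differ from their conditional means by at most $\log n/\sqrt K\le\eta n^{-\delta}\log n$. On this event,
$$v_{r+1}=v_r-\eta\tau\big(\nabla F_\tau(v_r)-m\big)+o(\eta\rho).$$
By (11) and Lemma 3, $v_r=w_\tau+o(1)$ uniformly for $r\ge R/2$.

Let $\overline W'$ be the output when $X_{k,i}$ is replaced by $m$ and everything else is unchanged. It is independent of $\xi_{k,i}$, so we may replace $\overline W$ by $\overline W-\overline W'$ in (3). Gradient steps are nonexpansive, so corresponding models in the two runs always differ by $O(\eta)$. If $j$ rounds follow the round that uses $X_{k,i}$, then
$$\overline W-\overline W'=\frac\eta K\,M_R\cdots M_{R-j+1}\,(I+O(\eta))\,\xi_{k,i}.$$
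Each $M_r$ is a client average of products of $\tau$ matrices $I-\eta\widetilde H$, where $\widetilde H$ is the mean of $\nabla^2F$ over the segment joining the two runs.

Always $\|M_r\|\le1$, so the complement of the above event contributes $o(1)$ to (3). On the event, $M_r=I-\eta\tau H_\tau+o(\eta)$ uniformly for $r\ge R/2+1$. For $j\le R/3$, the product therefore differs from $(I-\eta\tau H_\tau)^j$ by $o(1)\,\eta je^{-c\eta j}$. For $j>R/3$, both matrices are $O(e^{-c\eta R})$. Each round uses $K\tau$ samples, so
$$nKg_{n/\tau}=\eta\tau\sum_{j\ge0}\operatorname{tr}\big((I-\eta\tau H_\tau)^j\Sigma\big)+o(1)=\operatorname{tr}(H_\tau^{-1}\Sigma)+o(1).$$

For Corollary 1, let $f$ be the density of $\zeta$ and let $t\ge1$. Integrating by parts in each $\zeta_j$ and averaging over $j$ gives
$$\mathbb E\nabla^2F\Big(w+\sum_{j\le t}\zeta_j\Big)=-\mathbb E\Big[\nabla F\Big(w+\sum_{j\le t}\zeta_j\Big)\,\frac1t\sum_{j\le t}\nabla\log f(\zeta_j)^\top\Big].$$
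The scores are independent, centered and square integrable, and $\nabla F$ is bounded. So this matrix is $O(t^{-1/2})$ uniformly in $w$. Averaging over $t<\tau$ gives $\|H_\tau\|=O(\tau^{-1/2})$. ∎

### C. Proof of Proposition 2

For small $\theta\in\mathbb R^d$, let $\mathbb E_\theta$ refer to labels whose law is tilted by the density $1+\langle\theta,\xi\rangle$. Let $m_\theta$ and $\Sigma_\theta$ be their mean and covariance, and put $w_\theta=\nabla F^*(m_\theta)$. At $\theta=0$ we have $\partial_{\theta_j}m_\theta=\mathbb E\,\xi_j\xi$ and $\partial_{\theta_j}\Sigma_\theta=\mathbb E\,\xi_j\xi\xi^\top$. Writing $\operatorname{div}$ for the divergence in $\theta$ at $0$, we obtain from (3) and (7)
$$nKg_R=\operatorname{div}\mathbb E_\theta\overline W,\qquad\operatorname{div}w_\theta=\operatorname{tr}(H^{-1}\Sigma),\qquad\operatorname{div}b_s(m_\theta,\Sigma_\theta)=\Psi(s).\tag{12}$$

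*Step 1: a finite-dimensional model.* Use the state $y=(W_k-w_\theta)_{k\le K}\in\mathbb R^{dK}$, with client mean $\bar y$. Put $a(y)=(\nabla F(w_\theta+y_k)-m_\theta)_k$ and $e=(X_k-m_\theta)_k$. A local step and an averaging act on test functions by
$$Q\phi(y)=\mathbb E_\theta\,\phi(y-\eta a(y)+\eta e),\qquad\Pi\phi(y)=\phi(\bar y,\dots,\bar y).$$

Fix an integer $N\ge30/\delta$. On polynomials of degree at most $N$, let $\widehat Q\phi$ be the Taylor polynomial of $Q\phi$ at $0$ of degree $N$. Then $\widehat Q=I+\eta\Lambda$, where $\Lambda$ is smooth in $(\eta,\theta)$ and annihilates constants. Hence $\widehat Q=e^{\eta B}$ near $\eta=0$, where
$$B=\eta^{-1}\log(I+\eta\Lambda)=B_0+\eta B_1+O(\eta^2)$$
is also smooth and annihilates constants. The polynomial $B_0\phi$ is the truncation of $-\langle a,\nabla\phi\rangle$. Since $a(0)=0$,
$$(B_0\phi)(0)=0,\qquad(B_1\phi)(0)=\tfrac12\sum_k\langle\Sigma_\theta,\nabla^2_{y_k}\phi(0)\rangle.\tag{13}$$

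Write $\phi=\sum_{j=0}^N\langle T_j,y^{\otimes j}\rangle$ with symmetric tensors $T_j$, and define the seminorm $|\phi|^2=\sum_{j\ge1}\kappa^{2j}\|T_j\|_{\rm F}^2$. At $\theta=0$, the operator $B_0$ never lowers degrees. In positive degrees, its degree-preserving part is symmetric with eigenvalues at most $-\lambda_{\min}(H)$. Its remaining part has norm $O(\kappa)$. Fixing $\kappa$ small, we get for all small $(\eta,\theta)$ and all $s\ge0$
$$|e^{sB}\phi|\le e^{-cs}|\phi|,\qquad|\Pi\phi|\le|\phi|.\tag{14}$$
The second bound holds because averaging is an orthogonal projection of $\mathbb R^{dK}$.

*Step 2: regularity in $s$.* Treat $s$ as a free parameter. One round of the model is $\mathcal T=\Pi e^{sB}$, acting on the range of $\Pi$. For $\phi$ in this range with $\phi(0)=0$, write $\mathcal T\phi=\lambda(\phi)+M\phi$, where $\lambda(\phi)$ is the constant term. By (14), $\|M\|\le e^{-cs}$. So for $s>0$, $\mathcal T^r\phi$ converges as $r\to\infty$ to the constant
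$$\pi(\phi)=\lambda\big((I-M)^{-1}\phi\big).$$
Set $\pi(1)=1$ and $\beta(s,\eta,\theta)=\pi(\bar y)\in\mathbb R^d$.

The derivatives of $B$ annihilate constants. So by (14) and Duhamel's formula, $e^{sB}$ and each of its derivatives in $(s,\eta,\theta)$ are bounded on $s\ge0$. Both $\lambda$ and $I-M$ vanish at $s=0$. After division by $1-e^{-s}$, they remain smooth with bounded derivatives. The second quotient has an inverse of norm at most $(1-e^{-s})/(1-e^{-cs})=O(1)$. Hence $\beta$ is smooth on $s\ge0$, and each of its derivatives is bounded.

*Step 3: the term of order $\eta$.* In this step, $H,\Sigma,C_t,\Gamma$ and $b_s$ refer to the tilted law. For $0\le t\le s$, put $\pi_t(\phi)=\pi(\Pi e^{tB}\phi)$. Then $\partial_t\pi_t(\phi)=\pi_t(B\phi)$ and $\pi_0(\phi)=\pi_s(\Pi\phi)$.

At $\eta=0$, (13) gives $\pi_t(\phi)=\phi(0)$, and so $\beta=0$. The derivative $\sigma_t=\partial_\eta\pi_t|_{\eta=0}$ satisfies
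$$\partial_t\sigma_t(\phi)=\sigma_t(B_0\phi)+(B_1\phi)(0),\qquad\sigma_0(\phi)=\sigma_s(\Pi\phi).$$
Polynomials with no terms of degree below three are preserved by $B_0$ and $\Pi$, and the source term vanishes on them. By (14), $\sigma_t$ vanishes on them too.

Therefore $U_{kl}(t)=\sigma_t(y_ky_l^\top)$ solves
$$U_{kl}'=-HU_{kl}-U_{kl}H+\mathbf 1_{k=l}\,\Sigma,\qquad U_{kl}(0)=K^{-2}\sum_{k',l'}U_{k'l'}(s).$$
The average over $(k,l)$ is a periodic solution with source $\Sigma/K$, so it equals $C_\infty/K$. It follows that $U_{kk}(t)=\frac1KC_\infty+\frac{K-1}KC_t$.

Next, $v(t)=\sigma_t(\bar y)$ solves $v'=-Hv-\frac12H\Gamma(U_{11})$ with $v(0)=v(s)$. Solving this equation gives
$$\partial_\eta\beta(s,0,\theta)=v(0)=\tfrac1Kb_\infty+\tfrac{K-1}Kb_s .$$
By (12), Step 2 and Taylor's formula,
$$\operatorname{div}\beta=\tfrac\eta K\Psi(\infty)+\tfrac{\eta(K-1)}K\Psi(s)+\eta^2h(s,\eta),\tag{15}$$
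where $h$ is bounded and uniformly Lipschitz in $s$.

*Step 4: localization.* Take $\theta=0$. Let $y^t$ be the state after step $t$, including the averaging if $\tau\mid t$, and put $u_t=\|y^t\|^2$. Summing (11) over the clients gives
$$u_{t+1}\le u_t-c\eta\min(u_t,1)+2\eta\langle y^t-\eta a(y^t),e^{t+1}\rangle+O(\eta^2).$$
Let $\epsilon_t$ be the last two terms multiplied by $\mathbf 1\{u_t\le u_0+1\}$. By Azuma's inequality and a union bound, with overwhelming probability every sum of $j$ consecutive $\epsilon_t$ is at most
$$\eta\sqrt j\log n+O(\eta^2j)\le\tfrac c2\eta\rho j+\rho .$$
So Lemma 3 applies. Since $\|y^t\|=O(n)$ always, we obtain
$$\mathbb E\|y^t\|^N=O(\rho^{N/2})=O(n^{-5})\qquad(n/2\le t\le n).\tag{16}$$

*Step 5: comparison with the algorithm.* Take $s=\eta\tau$. Let $\Pi_t=\Pi$ if $\tau\mid t$, and $\Pi_t=I$ otherwise. Define $\phi_n=\bar y$ and $\phi_{t-1}=\widehat Q\Pi_t\phi_t$ for all integers $t\le n$. By (14) and $\partial_\theta\widehat Q=\eta\,\partial_\theta\Lambda$,
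$$|\phi_t|+|\partial_\theta\phi_t|=O(e^{-c'\eta(n-t)}).$$
The constant term of $\phi_t$ and its $\theta$-derivative change per step by $O(\eta)$ times this bound. As $t\to-\infty$, the constant term tends to $\beta$. So at $t_0=\lceil n/2\rceil$, the coefficients of $\phi_{t_0}-\beta$ and their $\theta$-derivatives are $O(e^{-c'\eta n/2})$.

Put $r_t=(Q-\widehat Q)\Pi_t\phi_t$. Telescoping $\mathbb E_\theta\phi_t(y^t)$ gives
$$\mathbb E_\theta\overline W-w_\theta-\beta=\mathbb E_\theta\,\mathcal E_\theta,\qquad\mathcal E_\theta=(\phi_{t_0}-\beta)(y^{t_0})+\sum_{t=t_0+1}^nr_t(y^{t-1}).$$
For every $\theta$, the Taylor polynomial of $r_t$ of degree $N$ is zero. Hence, at $\theta=0$, the functions $r_t$, $\nabla_yr_t$ and $\partial_\theta r_t$ are $O(\|y\|^N)$ on the unit ball, uniformly in $t$. The same bound holds outside the ball because $\nabla F$ is Lipschitz.

The derivative of $\mathbb E_\theta\mathcal E_\theta$ at $0$ is
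$$\mathbb E\Big[\partial_\theta\mathcal E_\theta\big|_{\theta=0}+\mathcal E_0\sum_{k,i}\xi_{k,i}^\top\Big].$$
For fixed samples, $y^t$ depends on $\theta$ only through $w_\theta$. By (16), this derivative is $O(n^2\cdot n^{-5})=O(\eta^3)$. Therefore
$$nKg_R=\operatorname{tr}(H^{-1}\Sigma)+\operatorname{div}\beta+O(\eta^3).$$
Now (15) gives (8). It also gives (9), because $|s-s'|\ge\eta$ when $R\ne R'$. ∎

### D. Proof of Theorem 2

(i) Let a dot denote differentiation in $m$ along $\xi$, with $\Sigma$ fixed. The matrix $C=C_\infty$ solves $HC+CH=\Sigma$, so $H\dot C+\dot CH=-\dot VC-C\dot V$. Let $Y$ be the symmetric solution of $HY+YH=\dot V$. Then
$$-\langle\dot V,\dot C\rangle=\langle Y,\dot VC+C\dot V\rangle=2\operatorname{tr}(CYHY)+\operatorname{tr}(Y\Sigma Y).$$
By (5) and (7),
$$\Psi(\infty)=\tfrac12\,\mathbb E\big[-\langle D^2V[\xi,\xi],C\rangle+2\operatorname{tr}(CYHY)+\operatorname{tr}(Y\Sigma Y)\big].$$
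All three terms are nonnegative. The last is positive with positive probability, since $\Sigma\succ0$ and $DV\neq0$. Apply (8) with $s=\eta n\to\infty$ and with $s=\eta\to0$.

(ii) For separable $F$, $\Psi$ is the sum of the corresponding functions of the coordinates. For $d=1$ and $\Sigma=\sigma^2$, (6) gives $b_s=-\frac14\sigma^2V'(1-e^{-sV})/V$. Hence
$$\Psi'(s)=\tfrac14e^{-sV}\big(\sigma^4(sV'^2-V'')-V'\,\mathbb E\xi^3\big).$$
Here $V''\le0$ and $\mathbb E\xi^3=0$ in every coordinate, and $V'\ne0$ in at least one. So the sum is positive for $s>0$.

(iii) For small $s$,
$$\omega_t=\tfrac1s\big(I+(t-\tfrac s2)H+O(s^2)\big),\qquad C_t=t\Sigma-\tfrac{t^2}2(H\Sigma+\Sigma H)+O(t^3).$$
If $V$ is affine and $\xi=\pm u$, it follows that
$$\Psi(s)=-\tfrac{s^2}{24}\big(\langle DV[u]u,\Gamma(uu^\top)\rangle-4\|DV[u]u\|^2\big)+O(s^3).$$
The function $e^{w_2/4}\cosh w_1$ has affine $V$. At $w=0$ and $u=\sigma e_1$ we have $DV[u]u=\sigma^2e_2/4$ and $\Gamma(uu^\top)=4\sigma^2e_2$. Thus $\Psi(s)=-\sigma^4s^2/32+O(s^3)$, which is negative for some $s>0$.

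This function is the local $C^4$ limit, as $\varepsilon\to0$, of
$$\frac1{2\varepsilon}\sum_\pm\log\big(1+\varepsilon e^{w_2/4\pm w_1}\big).$$
These generators satisfy Assumption 1. Their losses are jointly convex, being scaled logistic losses in a linear parametrization. By continuity, $\Psi(s)<0$ persists for small $\varepsilon$ and after a small perturbation making $\Sigma\succ0$. ∎

### E. Proof of Proposition 3

(i) Choose $m$ such that $\nabla^3F\ne0$ at $\nabla F^*(m)$. In an eigenbasis of $H$, with eigenvalues $h_i$, the cubic form $u\mapsto\langle DV[u],uu^\top\rangle$ has symmetrized coefficients $\frac13F_{ijl}(h_i^{-1}+h_j^{-1}+h_l^{-1})$. So it is nonzero at some $u$.

Take $\xi=\varepsilon Yu$, where $Y$ is a centered two-point variable with $\mathbb EY^3\ne0$. In (10), the second term is a nonzero multiple of $\varepsilon^3$ and the first is $O(\varepsilon^4)$. Small $\varepsilon$ of opposite signs give the claim.

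(ii) Strong convexity gives $\Omega=\mathbb R^d$. For $\Sigma=\sigma^2I$, (10) becomes
$$\Psi'(0)=-\tfrac14\sigma^4\,\Delta\operatorname{tr}V(m).$$
If this is never positive, $\operatorname{tr}V$ is bounded and subharmonic, and hence constant when $d\le2$. Then $\Delta F$ is constant. The entries of $\nabla^2F$ are therefore bounded harmonic functions, and $F$ is quadratic.

For $d\ge3$, put $\nu=1+\|p\|^2$ and $h=\nu^{3/4}$. Direct computation gives
$$\Delta^2h=-\tfrac34\big(d-\tfrac12\big)\big(d-\tfrac52\big)\nu^{-5/4}-\tfrac{15}8(2d-5)\,\nu^{-9/4}-\tfrac{135}{16}\,\nu^{-13/4}\le-c\,\nu^{-5/4}.$$
Also, $\nabla^2h$ is bounded and $\|\nabla^4h\|+\|\nabla^3h\|^2=O(\nu^{-5/4})$.

Define $F$ by $F^*(p)=\frac12\|p\|^2+\varepsilon h(p)$ with $\varepsilon>0$ small. Then $V=(I+\varepsilon\nabla^2h)^{-1}$, so $F$ is strongly convex and satisfies Assumption 1. Finally, for all $p$,
$$\Delta\operatorname{tr}V=-\varepsilon\,\Delta^2h+O(\varepsilon^2\nu^{-5/4})>0,$$
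where the implied constant does not depend on $p$. ∎
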